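\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\est}{\widetilde{E_k'}(\breve x^k)}

\title{Single-loop online algorithms:\\ A short proof of the smoothness estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for dynamic inverse problems spend only a few solver steps per data frame on the governing PDE and its adjoint. Jauhiainen, Nabou, and Valkonen have shown that the resulting differential estimates satisfy the three-point inequalities used in regret analysis, up to errors with controlled sums. Their proof solves two coupled tracking recursions and then estimates the solution. We give a shorter proof that never solves them. After division by their stationary values, the squared tracking errors obey the same recursions as the errors themselves, so it is enough to sum over the frames. This recovers the theorem and lowers the constant that restricts the step lengths. We also show that one coefficient in the printed error bound has to be corrected to the value that its original derivation produces.
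\end{abstract}

\section{Introduction and Motivation}

When a flow is monitored by Electrical Impedance Tomography (EIT), measurements can arrive faster than the underlying partial differential equation (PDE) can be solved. A gradient of the data fidelity requires an adjoint PDE as well. \emph{Single-loop} methods keep approximate solutions of both equations, and improve them slightly on every frame. The gradient error on one frame is then inherited by all later frames. The central task of the analysis is to show that these inherited errors do not pile up.

\paragraph{The online problem}
On frame $k$, the objective considered by Jauhiainen, Nabou, and Valkonen \cite{JNV} is
\[
    E_k(x)+F_k(x)+G_k(K_kx)
    \quad\text{with}\quad
    E_k=J_k\circ S_{k,u}.
\]
Here $F_k$ and $G_k$ are convex, $K_k$ is linear, and $S_{k,u}$ is the solution map of a PDE or another inner problem. The online primal-dual method of \cite{DJV} forms a prediction $\breve x^k$ from the past, and corrects it to $x^k$ using an estimate $\est$ of $E_k'(\breve x^k)$. Its regret theory requires three smoothness and growth inequalities of this estimate. The main theorem of \cite{JNV}, Theorem~3.6, derives them from \emph{tracking inequalities} for the inner and adjoint solvers, with error terms whose sums are bounded in \cite[Lemma~3.5]{JNV}.

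\paragraph{Contributions}
We give a \textbf{short, self-contained proof of this theorem, including the bound on the errors}. That bound is where the work lies. In \cite[Appendix~A]{JNV}, which builds on Dizon and Valkonen \cite[Appendix~A]{DV}, the tracking recursions are unrolled into a convolution, and its kernel is estimated by arithmetic-geometric series. The convolution is squared by means of three families of Young parameters and an optimisation over an auxiliary variable. The resulting sums then have to be summed again over the frames.

We replace all of this by one observation. For non-negative $a_k,r_k$, and constants $\kappa>1$, $\pi>0$, the Cauchy--Schwarz inequality gives
\[
    \kappa a_{k+1}\le a_k+\pi r_k
    \quad\Longrightarrow\quad
    \kappa\frac{a_{k+1}^2}{s}\le\frac{a_k^2}{s}+\pi r_k^2,
    \quad\text{where}\quad \kappa s=s+\pi.
\]
The same holds for the coupled inner and adjoint recursions, and the squared versions can be summed as they stand. The constant so obtained for the scalar problem is optimal.

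Section~\ref{sec:setup} states the assumptions and the bounds to be reached, and records two misprints in the statement of those bounds in \cite{JNV}. Section~\ref{sec:smooth} proves the theorem. It relies only on the scalar Lemma~\ref{lem:scalar}, which is proved in Appendix~\ref{sec:scalar}. The final passage from the error bound to the three-point inequalities is the routine use of Young's inequality also made in \cite{DV,JNV}.

The tracking framework originates in \cite{JV,SV,DV}, and the scalar estimates of \cite{DV} are used again in \cite{SV2}. Recursions for squared errors are common in bilevel optimisation; see, e.g., \cite{Ji}. Zhou et al.\ \cite{Zhou} point out that squaring early can spoil constants, and therefore unroll first. Li et al.\ \cite{Li} analyse a single-loop method through $\ell^2$ gains. Our choice of weights is a classical device: weighting the Cauchy--Schwarz inequality by a positive stationary solution is the idea of the Schur test \cite{Schur}. In control theory it is known that positive linear systems admit diagonal quadratic storage functions \cite{TL}, and that their induced norms are determined by the static gain \cite[Theorem~3]{Rantzer}. What we add is the application of this device to the tracking inequalities. None of the cited results is needed in the proofs.

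\paragraph{Notation and elementary results}
Each $X_k$ is a real normed space with an additional semi-norm $\norm{\cdot}_{k,\circ}$. For $x^*\in X_k^*$, we put $\norm{x^*}_{k,*}:=\sup\{\dual{x^*}{x} : \norm{x}_{k,\circ}\le1\}$. Whenever this is finite,
\begin{equation}\label{eq:pairing}
    |\dual{x^*}{x}|\le\norm{x^*}_{k,*}\norm{x}_{k,\circ}
    \qquad(x\in X_k).
\end{equation}
To see this, test the supremum with $\pm x/t$ and let $t$ decrease to $\norm{x}_{k,\circ}$. We use Young's inequality in the two forms
\begin{equation}\label{eq:young}
    st\le\frac{s^2}{2\tilde\gamma}+\frac{\tilde\gamma t^2}{2}
    \quad\text{and}\quad
    (s+t)^2\le\frac54s^2+5t^2
    \qquad(s,t\in\R,\ \tilde\gamma>0).
\end{equation}

\section{Single-loop differential estimates}
\label{sec:setup}

We describe the hypotheses of \cite[Theorem~3.6]{JNV} in Section~\ref{sec:assumptions}, and what is claimed of its error terms in Section~\ref{sec:target}.

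\subsection{Tracking and growth assumptions}
\label{sec:assumptions}

Fix $N\ge1$. For $1\le k\le N$, let $E_k:X_k\to\R$ be Fr\'echet differentiable. Let $S_{k,u}:X_k\to U_k$ and $S_{k,w}:X_k\to W_k$ be the inner and adjoint solution maps, where the sets $U_k$ and $W_k$ carry arbitrary $[0,\infty]$-valued distance functions $d_{U_k}$ and $d_{W_k}$. Given $x^k,\breve x^k\in X_k$, iterates $u^k\in U_k$ and $w^k\in W_k$, and an estimate $\est\in X_k^*$, write
\begin{align*}
    a_k&:=d_{U_k}(u^k,S_{k,u}(\breve x^k)),
    &
    \varrho_k&:=\norm{x^k-\breve x^k}_{k,\circ},
    \\
    b_k&:=d_{W_k}(w^k,S_{k,w}(\breve x^k)),
    &
    \tilde d_k&:=\norm{\est-E_k'(\breve x^k)}_{k,*}.
\end{align*}
The initial errors $a_1$ and $b_1$ appear on the right-hand side of the error bound, so we take them to be finite.

\begin{assumption}[{Tracking \cite[Assumption~3.3]{JNV}}]
\label{ass:tracking}
There are constants $\kappa_u,\kappa_w>1$, $\pi_u,\pi_w,\mu_u>0$, and $\alpha_u,\alpha_w\ge0$, as well as errors $\eps_{u,k},\eps_{w,k},\tilde\eps_k\ge0$ for $0\le k<N$, such that
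\begin{subequations}\label{eq:tracking}
\begin{align}
    \kappa_ua_{k+1}&\le a_k+\pi_u\varrho_k+\eps_{u,k}
    &&(1\le k<N),\label{eq:inner}
    \\
    \kappa_wb_{k+1}&\le b_k+\mu_ua_{k+1}+\pi_w\varrho_k+\eps_{w,k}
    &&(1\le k<N),\label{eq:adjoint}
    \\
    \tilde d_k&\le\alpha_ua_k+\alpha_wb_k+\tilde\eps_{k-1}
    &&(1\le k\le N).\label{eq:transform}
\end{align}
\end{subequations}
\end{assumption}

In particular, all $a_k$, $b_k$, and $\tilde d_k$ are finite. In \cite{JNV}, the predictions and past iterates are confined to sets $\Omega_k$, whose only role is to make \eqref{eq:tracking} available. We do not need to know how the points were generated, and $x^N$ is entirely arbitrary.

The remaining hypotheses concern the exact differential. They are the Lipschitz bound
\begin{equation}\label{eq:lipschitz}
    \norm{E_k'(x)-E_k'(z)}_{k,*}\le L_k'\norm{x-z}_{k,\circ}
    \qquad(x,z\in X_k)
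\end{equation}
and, for some $\gamma_1,\gamma_2,L_1,L_2>0$, the three-point inequalities
\begin{align}
    \dual{E_k'(\breve x^k)}{x-z}
    &\ge E_k(x)-E_k(z)+\gamma_1\norm{x-z}_{k,\circ}^2-L_1\norm{x-\breve x^k}_{k,\circ}^2,
    \label{eq:exact-value}
    \\
    \dual{E_k'(\breve x^k)-E_k'(z)}{x-z}
    &\ge\gamma_2\norm{x-z}_{k,\circ}^2-L_2\norm{x-\breve x^k}_{k,\circ}^2.
    \label{eq:exact-mono}
\end{align}
In \cite{JNV}, these two are imposed for $x$ in a ball $B(z,\delta)$. In \eqref{eq:exact-value}, $z=\bar x^k$ comes from a comparison sequence close to the predictions. In \eqref{eq:exact-mono}, $z=\hat x^k$ is the primal part of a critical point of the $k$th problem. We will treat one pair $(x,z)$ at a time, so the origin of $z$ will not matter.

\subsection{Bounds on the error terms}
\label{sec:target}

Let $\kappa:=\min\{\kappa_u,\kappa_w\}$, $\bar\kappa:=\max\{\kappa_u,\kappa_w\}$, and
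\begin{equation}\label{eq:c}
    c_u:=\frac{\alpha_u\kappa}{\kappa-1}+\frac{\alpha_w\mu_u}{(\kappa-1)^2},
    \qquad
    c_w:=\frac{\alpha_w\kappa}{\kappa-1},
    \qquad
    \eps_k:=\max\Bigl\{\frac{\eps_{u,k}}{\pi_u},\frac{\eps_{w,k}}{\pi_w}\Bigr\}.
\end{equation}
The theorem is stated in terms of a constant $\varsigma\ge0$, called $\varsigma_1$ in \cite{JNV}, and errors
\begin{equation}\label{eq:split}
    \mathring e_k=\tfrac52\varsigma^2\eps_k^2+e_{1,k},
    \qquad e_{1,k}\in\R.
\end{equation}
The claim is that they can be chosen so that
\begin{equation}\label{eq:target-constant}
    \varsigma\le\bar\kappa(c_u\pi_u+c_w\pi_w)
\end{equation}
and, for $1\le n\le N$,
\begin{equation}\label{eq:target-sum}
    \sum_{k=0}^{n-1}e_{1,k}
    \le\frac54\varsigma\Bigl(\frac{c_ua_1^2}{\pi_u}+\frac{c_wb_1^2}{\pi_w}\Bigr)
    +5\sum_{k=0}^{n-1}\tilde\eps_k^2.
\end{equation}
The essential feature of \eqref{eq:target-sum} is that the correction lengths $\varrho_k$ are absent from its right-hand side.

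\begin{remark}[Two misprints]
\label{rem:misprints}
The bound printed in \cite[Lemma~3.5]{JNV} differs from \eqref{eq:target-sum} in two places. First, $a_1$ has exponent $1$ there, although it is squared in \cite[Lemma~A.4]{JNV}, from which the bound is taken. Second, both lemmas give the last sum the coefficient $5/4$, although the error defined in \cite[Lemma~A.3]{JNV} contains $\frac54\cdot4\tilde\eps_k^2=5\tilde\eps_k^2$. Example~\ref{ex:limits} shows that the theorem is false with $5/4$. The constructions in \cite[Section~4]{JNV} have $\tilde\eps_k=0$ and are unaffected.
\end{remark}

\section{Smoothness from squared tracking errors}
\label{sec:smooth}

We construct the error terms and prove the theorem in Section~\ref{sec:proof}. Section~\ref{sec:limits}, which is not part of the proof, explains why the error terms have to be understood as above.

\subsection{Accumulated errors and three-point inequalities}
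\label{sec:proof}

With $\varrho_k\equiv1$, no additive errors, and equality throughout \eqref{eq:tracking}, the stationary values of $a_k$, $b_k$, and $\tilde d_k$ are
\begin{equation}\label{eq:stationary}
    s_u:=\frac{\pi_u}{\kappa_u-1},
    \qquad
    s_w:=\frac{\mu_us_u+\pi_w}{\kappa_w-1},
    \qquad
    g:=\alpha_us_u+\alpha_ws_w.
\end{equation}
We take as the error whatever remains of $\tilde d_k^2$ after subtracting a multiple of $\varrho_k^2$.

\begin{lemma}[Accumulated errors]
\label{lem:errors}
Let Assumption~\ref{ass:tracking} hold, and let $\varsigma\ge g$. Set
\begin{equation}\label{eq:error-def}
    \mathring e_{k-1}:=\tilde d_k^2-\tfrac52\varsigma^2\varrho_k^2
    \qquad(1\le k\le N),
\end{equation}
and define $e_{1,k}$ by \eqref{eq:split}. Then, for $1\le n\le N$,
\begin{equation}\label{eq:error-sum}
    \sum_{k=0}^{n-1}e_{1,k}\le\frac54I+5\sum_{k=0}^{n-1}\tilde\eps_k^2,
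    \quad\text{where}\quad
    I:=g\Bigl(\frac{c_ua_1^2}{s_u}+\frac{c_wb_1^2}{s_w}\Bigr).
\end{equation}
In particular, \eqref{eq:target-constant} and \eqref{eq:target-sum} hold for $\varsigma=\bar\kappa g$.
\end{lemma}

\begin{proof}
By \eqref{eq:inner} and \eqref{eq:adjoint}, Lemma~\ref{lem:scalar} applies with $r_k=\varrho_k+\eps_k$. Using \eqref{eq:transform} and \eqref{eq:young}, then that lemma and $r_k^2\le2(\varrho_k^2+\eps_k^2)$, we get
\begin{equation}\label{eq:square-sum}
\begin{split}
    \sum_{k=1}^n\tilde d_k^2
    &\le\frac54\sum_{k=1}^n(\alpha_ua_k+\alpha_wb_k)^2+5\sum_{k=0}^{n-1}\tilde\eps_k^2
    \\
    &\le\frac52g^2\sum_{k=1}^{n-1}(\varrho_k^2+\eps_k^2)+\frac54I+5\sum_{k=0}^{n-1}\tilde\eps_k^2.
\end{split}
\end{equation}
Since $e_{1,k-1}=\tilde d_k^2-\frac52\varsigma^2(\varrho_k^2+\eps_{k-1}^2)$ and $\varsigma\ge g$, this proves \eqref{eq:error-sum}. Finally, \eqref{eq:stationary} shows that $1/s_u\le\bar\kappa/\pi_u$, $1/s_w\le\bar\kappa/\pi_w$, and
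\[
    g\le\frac{\alpha_u\pi_u+\alpha_w\pi_w}{\kappa-1}+\frac{\alpha_w\mu_u\pi_u}{(\kappa-1)^2}
    \le c_u\pi_u+c_w\pi_w.
\]
These give \eqref{eq:target-sum} and \eqref{eq:target-constant} for $\varsigma=\bar\kappa g$.
\end{proof}

We can now pass from the exact differential to its estimate.

\begin{theorem}[Smoothness and growth of the estimates]
\label{thm:main}
Let Assumption~\ref{ass:tracking} hold, and take $\varsigma\ge g$ and $\mathring e_{k-1}$ as in Lemma~\ref{lem:errors}. Let $1\le k\le N$, $z\in X_k$, and $\tilde\gamma>0$. Put $e_k:=\mathring e_{k-1}/(2\tilde\gamma)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If \eqref{eq:lipschitz} holds, then
\begin{equation}\label{eq:global}
    \dual{\est-E_k'(z)}{x^k-z}
    \ge\bar\gamma_E\norm{x^k-z}_{k,\circ}^2-\bar\lambda_E\varrho_k^2-e_k,
\end{equation}
where
\[
    \bar\gamma_E:=-L_k'-\frac{\tilde\gamma}{2}(L_k'+1)
    \quad\text{and}\quad
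    \bar\lambda_E:=\frac{L_k'}{2\tilde\gamma}+\frac{5\varsigma^2}{4\tilde\gamma}.
\]
\item Let $\tilde\gamma<2\min\{\gamma_1,\gamma_2\}$, and set
\begin{align*}
    \hat\gamma_E&:=\gamma_2-\frac{\tilde\gamma}{2},
    &
    \gamma_E&:=\min\{\hat\gamma_E,\,2\gamma_1-\tilde\gamma\},
    \\
    \hat\lambda_E&:=L_2+\frac{5\varsigma^2}{4\tilde\gamma},
    &
    \lambda_E&:=2L_1+\frac{5\varsigma^2}{2\tilde\gamma},
\end{align*}
so that $\hat\gamma_E\ge\gamma_E>0$. If \eqref{eq:exact-value} holds at $x=x^k$, then
\begin{equation}\label{eq:local-value}
    \dual{\est}{x^k-z}
    \ge E_k(x^k)-E_k(z)+\frac{\gamma_E}{2}\norm{x^k-z}_{k,\circ}^2-\frac{\lambda_E}{2}\varrho_k^2-e_k.
\end{equation}
If \eqref{eq:exact-mono} holds at $x=x^k$, then
\begin{equation}\label{eq:local-mono}
    \dual{\est-E_k'(z)}{x^k-z}
    \ge\hat\gamma_E\norm{x^k-z}_{k,\circ}^2-\hat\lambda_E\varrho_k^2-e_k.
\end{equation}
\end{enumerate}
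\end{theorem}

\begin{proof}
Write $h:=\norm{x^k-z}_{k,\circ}$. By \eqref{eq:pairing}, \eqref{eq:young}, and \eqref{eq:error-def},
\begin{equation}\label{eq:perturbation}
    \dual{\est-E_k'(\breve x^k)}{x^k-z}
    \ge-\frac{\tilde\gamma}{2}h^2-\frac{\tilde d_k^2}{2\tilde\gamma}
    =-\frac{\tilde\gamma}{2}h^2-\frac{5\varsigma^2}{4\tilde\gamma}\varrho_k^2-e_k.
\end{equation}
Under \eqref{eq:lipschitz}, since $\norm{\breve x^k-z}_{k,\circ}\le\varrho_k+h$, we also have
\[
    \dual{E_k'(\breve x^k)-E_k'(z)}{x^k-z}
    \ge-L_k'(\varrho_k+h)h
    \ge-L_k'\Bigl(1+\frac{\tilde\gamma}{2}\Bigr)h^2-\frac{L_k'}{2\tilde\gamma}\varrho_k^2.
\]
Adding \eqref{eq:perturbation} to this inequality gives \eqref{eq:global}. Adding it to \eqref{eq:exact-value} and using $\gamma_E\le2\gamma_1-\tilde\gamma$ gives \eqref{eq:local-value}. Adding it to \eqref{eq:exact-mono} gives \eqref{eq:local-mono}.
\end{proof}

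To recover \cite[Theorem~3.6]{JNV}, take $N=k$ and $\varsigma=\bar\kappa g$, with $z=\hat x^k$ in \eqref{eq:global} and \eqref{eq:local-mono}, and $z=\bar x^k$ in \eqref{eq:local-value}. As in \cite{JNV}, the error $\mathring e_{k-1}$ depends on the iterates up to and including $x^k$. It does not depend on $z$, $\tilde\gamma$, or $N$. One sequence of errors therefore serves all comparison points over an infinite time horizon.

\begin{remark}[Step lengths]
The factors $\lambda_E$, $\hat\lambda_E$, and $\bar\lambda_E$ limit the step lengths of the outer method \cite[Assumption~2.2\,(iii)]{JNV}. The right-hand side of \eqref{eq:error-sum} does not involve $\varsigma$, so one should choose $\varsigma=g$. Suppose the solvers are made more accurate, so that $\kappa\to\infty$, while $\alpha_u,\alpha_w,\pi_u,\pi_w$ are fixed and $\mu_u/\kappa_w$ is bounded. Then $g\to0$. By contrast, the constant $\varsigma_1$ defined in \cite[Lemma~A.3]{JNV} is at least $\bar\kappa(\alpha_u\pi_u+\alpha_w\pi_w)$, the first term of its series.
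\end{remark}

\subsection{Size and sign of the errors}
\label{sec:limits}

The following example justifies the coefficient correction in Remark~\ref{rem:misprints}. It also shows that the errors must be allowed to be negative, as they are both here and in \cite[Lemma~3.5]{JNV}.

\begin{example}
\label{ex:limits}
Let all spaces be $\R$ with the usual distance, and let $m=10^{-3}$. Take $S_{k,u}(x)=x$, $S_{k,w}(x)=-mx$, and $E_k(x)=mx^2/2$. Let $F_k$, $G_k$, and $K_k$ vanish, so that $\hat x^k=0$ is critical. Then \eqref{eq:lipschitz}--\eqref{eq:exact-mono} hold at all points with $L_k'=L_1=L_2=m$, $\gamma_1=m/4$, and $\gamma_2=3m/4$. For numbers $a_k,t\ge0$, let
\[
    u^k=\breve x^k+a_k,
    \qquad
    w^k=-m\breve x^k,
    \qquad
    \est=m\breve x^k-a_k-t.
\]
Choose $\kappa_u=\kappa_w=1.1$, $\pi_u=\pi_w=0.1$, $\mu_u=\alpha_u=1$, $\alpha_w=0$, $\eps_{u,k}=\eps_{w,k}=0$, and $\tilde\eps_k=t$. Assumption~\ref{ass:tracking} reduces to $1.1a_{k+1}\le a_k+0.1\varrho_k$. The bound \eqref{eq:target-constant} reads $\varsigma\le1.21$, and $e_{1,k}=\mathring e_k$. For $z=0$ and $\tilde\gamma=1$, \emph{any} errors for which \eqref{eq:global} holds satisfy
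\[
    \mathring e_{k-1}\ge2(a_k+t-m\breve x^k)x^k-(1+3m)(x^k)^2-\bigl(m+\tfrac52\varsigma^2\bigr)\varrho_k^2.
\]
\begin{enumerate}[label=(\alph*)]
\item Take $t=4$ and $(a_k,\breve x^k,x^k)=(1,4,5)$ for all $k$. Then
\[
    e_{1,k}\ge25-116m-\tfrac52(1.21)^2>21,
    \quad\text{whereas}\quad
    \tfrac54\tilde\eps_k^2=20.
\]
Hence \eqref{eq:target-sum} fails for large $n$ if its coefficient $5$ is replaced by $5/4$.
\item Take $N=2$, $t=0$, $(a_1,\breve x^1,x^1)=(0,11,0)$, and $(a_2,\breve x^2,x^2)=(1,1,1)$. Then $\mathring e_1\ge1-5m>0$, while \eqref{eq:target-sum} requires $\mathring e_0+\mathring e_1\le0$. Hence $\mathring e_0<0$.
\end{enumerate}
\end{example}

\begin{remark}[Non-negative errors]
Assumption~2.2 of \cite{JNV} is worded for non-negative errors, although the errors that \cite[Theorem~3.6]{JNV} supplies for it are signed. By Example~\ref{ex:limits}\,(b), no proof can provide both non-negativity and \eqref{eq:target-sum}. If non-negativity is wanted, Theorem~\ref{thm:main} remains true with $\max\{e_k,0\}$ in place of $e_k$. These errors are at most $\tilde d_k^2/(2\tilde\gamma)$, so \eqref{eq:square-sum} bounds their sum, now in terms of the $\varrho_k$ as well.
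\end{remark}

\appendix

\section{A scalar tracking estimate}
\label{sec:scalar}

The next lemma takes the place of \cite[Lemmas~A.2--A.4]{JNV} in the proof of the theorem. The constants are those of Assumption~\ref{ass:tracking}, \eqref{eq:c}, and \eqref{eq:stationary}. Note that $s_u,s_w>0$ and
\begin{equation}\label{eq:fixed-point}
    \kappa_us_u=s_u+\pi_u,
    \qquad
    \kappa_ws_w=s_w+\mu_us_u+\pi_w.
\end{equation}

\begin{lemma}
\label{lem:scalar}
Let $n\ge1$, and let the real numbers $a_k,b_k,r_k\ge0$ satisfy
\[
    \kappa_ua_{k+1}\le a_k+\pi_ur_k
    \quad\text{and}\quad
    \kappa_wb_{k+1}\le b_k+\mu_ua_{k+1}+\pi_wr_k
    \qquad(1\le k<n).
\]
Then
\begin{equation}\label{eq:scalar}
    \sum_{k=1}^n(\alpha_ua_k+\alpha_wb_k)^2
    \le g^2\sum_{k=1}^{n-1}r_k^2+g\Bigl(\frac{c_ua_1^2}{s_u}+\frac{c_wb_1^2}{s_w}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $p_k:=a_k^2/s_u$ and $q_k:=b_k^2/s_w$. The hypotheses and the Cauchy--Schwarz inequality give
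\begin{align*}
    (\kappa_ua_{k+1})^2&\le(s_u+\pi_u)(p_k+\pi_ur_k^2),
    \\
    (\kappa_wb_{k+1})^2&\le(s_w+\mu_us_u+\pi_w)(q_k+\mu_up_{k+1}+\pi_wr_k^2).
\end{align*}
By \eqref{eq:fixed-point}, these are the original recursions for $(p_k,q_k,r_k^2)$:
\[
    \kappa_up_{k+1}\le p_k+\pi_ur_k^2,
    \qquad
    \kappa_wq_{k+1}\le q_k+\mu_up_{k+1}+\pi_wr_k^2.
\]
Sum them over $1\le k<n$. With $P:=\sum_{k=2}^np_k$, $Q:=\sum_{k=2}^nq_k$, and $R:=\sum_{k=1}^{n-1}r_k^2$, we obtain
\[
    (\kappa_u-1)P\le p_1+\pi_uR,
    \qquad
    (\kappa_w-1)Q\le q_1+\mu_uP+\pi_wR.
\]
By \eqref{eq:stationary} and $\kappa\le\kappa_u,\kappa_w$, it follows that
\[
    P\le s_uR+\frac{p_1}{\kappa-1},
    \qquad
    Q\le s_wR+\frac{q_1}{\kappa-1}+\frac{\mu_up_1}{(\kappa-1)^2}.
\]
The Cauchy--Schwarz inequality also gives $(\alpha_ua_k+\alpha_wb_k)^2\le g(\alpha_up_k+\alpha_wq_k)$. The left-hand side of \eqref{eq:scalar} is therefore at most
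\[
    g\bigl[\alpha_u(p_1+P)+\alpha_w(q_1+Q)\bigr]
    \le g\bigl[gR+c_up_1+c_wq_1\bigr].
    \qedhere
\]
\end{proof}

\begin{remark}[Optimality]
The constant sequences $a_k=s_u$, $b_k=s_w$, and $r_k=1$ satisfy the hypotheses, and make the left-hand side of \eqref{eq:scalar} equal to $ng^2$. Letting $n\to\infty$ shows that the factor $g^2$ cannot be lowered, whatever fixed term is allowed for the initial values.
\end{remark}

\end{document}
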